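# The Exact Exponential Rate of Sample Average Approximation for Analytic Stochastic Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the weak stationary points of the sample average approximation (SAA) of a stochastic mathematical program with complementarity constraints. We assume no constraint qualification, strict complementarity or second order condition. For real analytic data with an exponential moment on a complex neighborhood of the decision set, and a distribution with a density, we determine the exact exponent of the probability that the SAA problem has a weak stationary point in a given subanalytic set. We deduce a necessary and sufficient condition for exponential convergence, together with finite sample bounds whose power of the accuracy is optimal. For twice continuously differentiable data with exponential moments we prove an explicit upper bound. It is sharp at interior points where the noise is nondegenerate, provided that there are no more complementarity pairs than variables.

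*Mathematics subject classification:* 90C15, 90C31, 90C33, 60F10.

*Key words:* Complementarity constraints, Sample average approximation, Weak stationary points, Large deviations, Subanalytic sets.

## 1. Introduction

We consider the stochastic mathematical program with complementarity constraints

$$
\min_{x\in\mathcal X}\ \mathbb E[f(x,\xi)]\quad\text{s.t.}\quad 0\le \mathbb E[F(x,\xi)]\perp \mathbb E[G(x,\xi)]\ge 0. \tag{1.1}
$$

Here $\mathcal X\subset\mathbb R^n$ is compact, $f$ is real valued, $F$ and $G$ take values in $\mathbb R^m$, and $\xi$ has law $P$ on a set $\Xi\subset\mathbb R^k$. The model is due to Birbil, Gürkan and Listes [3]. Given an i.i.d. sample $\xi^1,\dots,\xi^N$, its sample average approximation (SAA) is

$$
\min_{x\in\mathcal X}\ \frac1N\sum_{i=1}^N f(x,\xi^i)\quad\text{s.t.}\quad 0\le \frac1N\sum_{i=1}^N F(x,\xi^i)\perp \frac1N\sum_{i=1}^N G(x,\xi^i)\ge0. \tag{1.2}
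$$

These problems are nonconvex, so one usually computes stationary points. Let $S$ and $S_N$ be the sets of weak stationary points [15] of (1.1) and (1.2).

Meng and Xu [13, Theorem 3.1] proved that points of $S_N$ near a point of $S$ converge to it at an exponential rate. They assumed lower level strict complementarity (LSC) in both problems. They also assumed that a bordered Hessian is nonsingular, which implies the linear independence constraint qualification MPEC-LICQ. They asked whether weaker conditions suffice.

Later work gave further sufficient conditions. Liu, Xu and Ye [12] obtained exponential rates for a penalized SAA scheme, and Liu, Xu and Lin [11] obtained them for M-stationary points of the SAA problem. Xu and Ye [20] proved almost sure convergence of M- and C-stationary points. Exponential bounds for solutions of stochastic programs and generalized equations appear in [4, 9, 19]. Tian and Royset [18] recently used definability to prove consistency of stationary points of nonsmooth sample averages. Exact exponents are known for several classes of M-estimators [1, 10]. To our knowledge, neither the exact exponent nor a necessary and sufficient condition for exponential convergence has been found for (1.2).

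We obtain both for analytic problems. More precisely, suppose that the data are real analytic, $\mathcal X$ is subanalytic, $P$ has a density, and an exponential moment condition holds (Assumption 4.1).

- For every subanalytic $A\subset\mathcal X$, the limit of $N^{-1}\log \mathrm{Prob}\{S_N\cap A\neq\emptyset\}$ exists and is given by a relative entropy formula (Theorem 4.1).
- There is a smallest closed set $S^\circ$ to which $S_N$ converges exponentially, and it is described by a finite dimensional family of deterministic problems. Convergence to $S$ is exponential if and only if $S^\circ\subset\operatorname{cl}S$. In that case the exponent at accuracy $\varepsilon$ either stays bounded away from zero or has the exact order $\varepsilon^\theta$ with $\theta$ rational (Theorem 4.2).

These results allow nonisolated stationary points, unbounded multipliers, and noise that affects only part of the data.

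Under the smoothness and moment assumptions of [13] alone, we prove exponential convergence to the Fritz John points with an explicit exponent (Theorem 3.1). The qualitative part of this statement uses a standard closed graph argument, as in [4, 19]. Its new part is a matching lower bound at interior points when the noise is nondegenerate and $m\le n$.

Section 2 fixes notation and gives two lemmas on change of measure. Section 3 treats smooth data, Section 4 treats analytic data, and Section 5 contains examples.

## 2. Preliminaries

Write $\Phi=(f,F,G)$, $\bar\Phi=\mathbb E[\Phi(\cdot,\xi)]$ and $\hat\Phi_N=N^{-1}\sum_i\Phi(\cdot,\xi^i)$. The following is assumed throughout.

**Assumption 2.1.** *The map $\Phi$ is Borel in $\xi$ and twice continuously differentiable in $x$ on a neighborhood of $\mathcal X$. On this neighborhood, $\Phi$ and its first two derivatives in $x$ are dominated by an integrable function of $\xi$.*

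Differentiation therefore commutes with expectation.

A $C^2$ map $\varphi$ with values in $\mathbb R^{1+2m}$ defines a deterministic program with one objective and $m$ complementarity pairs. Let $j^1\varphi(x)\in\mathbb R^d$, where $d=2m+n(1+2m)$, list the $2m$ constraint values and the $1+2m$ gradients at $x$. Let $j^2\varphi(x)\in\mathbb R^{d_2}$ list these together with the distinct second order partial derivatives. A constraint is *active* if its value is zero.

Let $K\subset\mathbb R^d$ consist of the vectors in which the constraint values are nonnegative and complementary, and the objective gradient lies in the span of the active gradients. The set $K$ is semialgebraic but not closed in general. The set of *weak stationary points* of $\varphi$ is

$$
S(\varphi)=\{x\in\mathcal X: j^1\varphi(x)\in K\}.
$$

Thus $S=S(\bar\Phi)$ and $S_N=S(\hat\Phi_N)$. As in [13], $\mathcal X$ restricts where points are sought and carries no multipliers.

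Define $K_{FJ}\supset K$ in the same way, requiring only that the objective gradient and the active gradients together be linearly dependent. This set is closed, as one sees by normalizing the coefficients of the dependence. The *Fritz John set* is

$$
S_{FJ}=\{x\in\mathcal X:j^1\bar\Phi(x)\in K_{FJ}\}.
$$

It is the union of $S$ and the feasible points at which MPEC-LICQ fails, that is, at which the active gradients are dependent. LSC means that no pair has both members active.

At a weak stationary point, consider the system formed by the multiplier equation and all the active constraints. Let $W$ be its Jacobian with respect to $x$ and the active multipliers. Then $W$ is nonsingular if and only if MPEC-LICQ holds and the Hessian of the Lagrangian is nonsingular on the null space of the active gradients.

For $A\subset\mathcal X$, closed $T\subset\mathcal X$ and $\varepsilon>0$, put

$$
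\mathsf p_N(A)=\mathrm{Prob}\{S_N\cap A\ne\emptyset\},\qquad \mathcal X_\varepsilon(T)=\{x\in\mathcal X:\operatorname{dist}(x,T)\ge\varepsilon\}.
$$

All sets $A$ used below are $\sigma$-compact, as is $K$, so these events are measurable. We say that $S_N$ *converges exponentially to* $T$ if $\limsup_N N^{-1}\log \mathsf p_N(\mathcal X_\varepsilon(T))<0$ for every $\varepsilon>0$. Open balls are denoted by $B(x,r)$.

For a random vector $Y\in\mathbb R^p$, let $\Lambda_Y^*(y)=\sup_t\{-\log\mathbb E\,e^{t\cdot(Y-y)}\}$, and let $\bar Y_N$ be the sample mean. Suppose that $\mathbb E\,e^{t|Y|}<\infty$ for some $t>0$. Then $\Lambda^*_Y$ has compact sublevel sets and vanishes only at $\mathbb EY$. Cramér's theorem [5, Corollary 6.1.6] gives

$$
\limsup_N N^{-1}\log\mathrm{Prob}\{\bar Y_N\in C\}\le-\inf_C\Lambda_Y^*\quad\text{for closed } C. \tag{2.1}
$$

If $\kappa\ge0$ has an exponential moment, Markov's inequality gives, for every $b>0$, a number $M$ such that

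$$
\mathrm{Prob}\{\bar\kappa_N>M\}\le e^{-bN}\quad\text{for all }N. \tag{2.2}
$$

We call $Y$ *diffuse* if it lies in each affine hyperplane with probability zero. Let $\mathcal Q$ be the set of probability measures $Q=qP$ with bounded density $q$. Put $H(Q|P)=\mathbb E[q\log q]$ and $\Phi_Q=\mathbb E_Q[\Phi(\cdot,\xi)]$. The next two lemmas are forms of the classical tilting argument; see [5, Section 2.2].

**Lemma 2.1.** *If $Q\in\mathcal Q$ and $\Omega_N\subset\Xi^N$ satisfy $Q^N(\Omega_N)\to1$, then $\liminf_N N^{-1}\log P^N(\Omega_N)\ge-H(Q|P)$.*

*Proof.* Let $\eta>0$ and let $\Omega_N'$ be the event $\sum_i\log q(\xi^i)\le N(H(Q|P)+\eta)$. By the law of large numbers, $Q^N(\Omega'_N)\to1$. The claim follows from $Q^N(\Omega_N\cap\Omega_N')\le e^{N(H(Q|P)+\eta)}P^N(\Omega_N)$. ∎

**Lemma 2.2.** *Let $Y=Y(\xi)\in\mathbb R^p$ be integrable and diffuse.*

*(a) If $\Lambda_Y^*(y)<\infty$ and $\eta>0$, there is $Q\in\mathcal Q$ with $\mathbb E_QY=y$ and $H(Q|P)\le\Lambda_Y^*(y)+\eta$.*

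*(b) For every $Q\in\mathcal Q$ there are bounded functions $h_1,\dots,h_p$ with $\mathbb E_Qh_i=0$ and $\mathbb E_Q[h_iY]=e_i$, the $i$th unit vector. For small $a\in\mathbb R^p$, the measure $Q_a=(1+\sum_ia_ih_i)Q$ belongs to $\mathcal Q$ and satisfies $\mathbb E_{Q_a}Y=\mathbb E_QY+a$. Moreover $H(Q_a|P)\to H(Q|P)$ as $a\to0$.*

*Proof.* (a) Suppose that $t\cdot(Y-y)\le0$ a.s. for some $t\neq0$. The inequality is then strict a.s., and scaling $t$ gives $\Lambda_Y^*(y)=\infty$. Hence $y$ is interior to the convex hull of the support of $Y$. For large $M$, the smooth function

$$
\psi_M(t)=-\log\mathbb E\big[e^{t\cdot(Y-y)}1_{\{|Y|\le M\}}\big]
$$

therefore tends to $-\infty$ as $|t|\to\infty$. Let $t_M$ maximize it. The probability measure with density proportional to $e^{t_M\cdot Y}1_{\{|Y|\le M\}}$ gives $Y$ the mean $y$ and has relative entropy $\psi_M(t_M)$.

As $M\to\infty$, these maxima decrease to a limit $\ell\ge0$. The sets $\{\psi_M\ge\ell\}$ are nonempty, compact and nested. Monotone convergence at a common point gives $\ell\le\Lambda_Y^*(y)$.

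(b) The vectors $\mathbb E_Q[hY]$, with $h$ bounded and $\mathbb E_Qh=0$, form a subspace. If $t$ is orthogonal to it, then $t\cdot Y$ is $Q$-a.s. constant, so $t=0$. This gives the $h_i$. The last assertion follows by bounded convergence. ∎

## 3. Exponential Convergence for Smooth Data

We use the moment conditions of [13, Assumption 3.1].

**Assumption 3.1.** *For each $x\in\mathcal X$, $|j^1\Phi(x,\xi)|$ has an exponential moment. There are $\gamma>0$ and a function $\kappa(\xi)\ge0$ with an exponential moment such that*

$$
|j^1\Phi(x,\xi)-j^1\Phi(x',\xi)|\le\kappa(\xi)|x-x'|^\gamma\quad (x,x'\in\mathcal X).
$$

Let $\Lambda_x^*$ denote $\Lambda_Y^*$ for $Y=j^1\Phi(x,\xi)$, and define

$$
I(x)=\inf\{\Lambda^*_x(z):z\in K_{FJ}\}.
$$

Since $K_{FJ}$ is closed and $\Lambda_x^*$ has compact sublevel sets, $I(x)=0$ if and only if $x\in S_{FJ}$.

**Theorem 3.1.** *Let Assumption 3.1 hold.*

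*(a) For every closed $A\subset\mathcal X$,*

$$
\limsup_N N^{-1}\log\mathsf p_N(A)\le-\inf_AI.
$$

*The left side is negative if $A\cap S_{FJ}=\emptyset$. In particular, $S_N$ converges exponentially to $S_{FJ}$.*

*(b) Let $m\le n$ and $x\in\operatorname{int}\mathcal X$, and let $j^2\Phi(x,\xi)$ be diffuse. Then for every $r>0$,*

$$
\liminf_N N^{-1}\log\mathsf p_N(\mathcal X\cap B(x,r))\ge-I(x).
$$

*(c) If the hypotheses of (b) hold at every point of $S_{FJ}$, then $S_N$ converges exponentially to $\operatorname{cl}S$ if and only if every feasible point violating MPEC-LICQ belongs to $\operatorname{cl}S$.*

*Proof.* (a) Let $x\in A$ and $0<b<I(x)$. The compact set $\{\Lambda_x^*\le b\}$ has distance greater than some $\delta>0$ from $K_{FJ}$. Take $M$ from (2.2), and take $r>0$ with $Mr^\gamma\le\delta$. If $\bar\kappa_N\le M$ and $S_N$ meets $B(x,r)$, then $j^1\hat\Phi_N(x)$ is within $\delta$ of $K_{FJ}$. By (2.1) and (2.2),

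$$
\limsup_NN^{-1}\log\mathsf p_N(\mathcal X\cap B(x,r))\le-b.
$$

Both assertions follow by covering $A$ with finitely many such balls.

(b) Let $z\in K_{FJ}$ with $\Lambda_x^*(z)<\infty$, and let $\eta>0$. Lemma 2.2(a) gives $Q\in\mathcal Q$ with $j^1\Phi_Q(x)=z$ and $H(Q|P)\le\Lambda_x^*(z)+\eta$. By Lemma 2.2(b), every vector close enough to $j^2\Phi_Q(x)$ equals $j^2\Phi_{Q'}(x)$ for some $Q'\in\mathcal Q$ with $H(Q'|P)\le\Lambda_x^*(z)+2\eta$.

We choose this vector so that $x$ is weakly stationary and $W$ is nonsingular. Let $s$ be the number of active constraints in $z$, so that $s-m$ pairs have both members active. If $s>n$, make one value slightly positive in $s-n$ of these pairs, which is possible because $m\le n$. In either case, the objective gradient and the $\min(s,n)$ remaining active gradients lie in a subspace of dimension $\min(s,n)$. Perturb the active gradients into a basis of that subspace. Finally, add a small generic multiple of the identity to the Hessian of the objective.

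By the implicit function theorem, every $\varphi$ close to $\Phi_{Q'}$ in the $C^2$ norm near $x$ has a nearby solution of the multiplier equation with the same active constraints. The other constraints stay positive, so this point lies in $S(\varphi)\cap B(x,r)$. Under $Q'$, the uniform law of large numbers gives $\hat\Phi_N\to\Phi_{Q'}$ in that norm. Apply Lemma 2.1, let $\eta\to0$, and minimize over $z$.

(c) The condition says that $S_{FJ}=\operatorname{cl}S$, so it is sufficient by (a). If it fails, apply (b) to a small ball around a point of $S_{FJ}\setminus\operatorname{cl}S$. ∎

Suppose that LSC holds at $x^*\in S$ and that $W$ is nonsingular there, as in [13]. Nearby feasible points then have the same active constraints and satisfy MPEC-LICQ. By the inverse function theorem, $x^*$ is isolated in $S_{FJ}$. Part (a), with $A=\{x\in\mathcal X:\varepsilon\le|x-x^*|\le\delta\}$ and $\delta$ small, recovers the local bound of [13, Theorem 3.1].

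The hypothesis of (b) fails whenever a constraint is deterministic, and $I$ may then be far from the true exponent. The next section removes this restriction for analytic data.

## 4. The Exact Exponent for Analytic Data

We call a set *definable* if it is globally subanalytic; for bounded sets this just means subanalytic. We use the following facts [6].

- Semialgebraic sets are definable. So are restrictions of analytic functions to compact definable subsets of their domains.
- Definability is preserved by Boolean operations and projections.
- A definable set is a finite disjoint union of definable embedded analytic submanifolds. It has positive Lebesgue measure if and only if it has nonempty interior.
- Projections do not raise dimension. A definable family of sets of dimension at most $s$, indexed by a subset of $\mathbb R^n$, has total dimension at most $n+s$.
- A positive definable function of $\varepsilon\downarrow0$ is asymptotic to $a\varepsilon^\theta$, with $a>0$ and $\theta$ rational.

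Fix $r_0>0$. Put $D=\{\zeta\in\mathbb C^n:\operatorname{dist}(\zeta,\mathcal X)<r_0\}$ and $U=D\cap\mathbb R^n$. Let $E$ be the separable real Hilbert space of square integrable holomorphic maps $D\to\mathbb C^{1+2m}$ that are real on $U$. By the Cauchy estimates, its norm $\|\cdot\|$ controls every derivative on compact subsets of $D$.

**Assumption 4.1.** *The set $\mathcal X$ is definable, $\Xi$ is open and connected, and $P$ has a Lebesgue density. The map $\Phi$ is real analytic on $U\times\Xi$. Each $\Phi(\cdot,\xi)$ extends to an element of $E$, and $\mathbb E\exp(t\|\Phi(\cdot,\xi)\|)<\infty$ for some $t>0$.*

This assumption is in force throughout the section. Its last sentence holds for polynomials in $x$ whose coefficients have exponential moments. After shrinking $r_0$ and $\Xi$, it also holds for any analytic $\Phi$ when $P$ has compact support in $\Xi$.

Point evaluations on $U$ separate the elements of $E$, so $\Phi(\cdot,\xi)$ is a Borel random element of $E$. Bernstein's inequality in Hilbert space [14] gives $c_0>0$ such that

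$$
\mathrm{Prob}\{\|\hat\Phi_N-\bar\Phi\|\ge s\}\le2\exp\big(-c_0N\min(s,s^2)\big)\quad(s\ge0,\ N\ge1). \tag{4.1}
$$

Let $V\subset E$ be the closed linear span of the differences $\Phi(\cdot,\xi)-\Phi(\cdot,\xi')$. It may have infinite dimension. The affine space $\mathcal A=\bar\Phi+V$ contains every $\Phi(\cdot,\xi)$, every $\hat\Phi_N$ and every $\Phi_Q$.

For $A\subset\mathcal X$, let $\mathcal E(A)$ be the interior, relative to $\mathcal A$, of $\{\varphi\in\mathcal A:S(\varphi)\cap A\neq\emptyset\}$. Define

$$
\beta(A)=\inf\{H(Q|P):Q\in\mathcal Q,\ \Phi_Q\in\mathcal E(A)\},\qquad\inf\emptyset=\infty. \tag{4.2}
$$

Thus $\beta(A)$ is the entropy cost of creating a stationary point in $A$ in a way that survives small perturbations in the directions of the noise.

### 4.1. Reduction to finitely many directions

**Lemma 4.1.** *For each $x_0\in\mathcal X$ there are $p\ge0$ and a continuous linear surjection $\pi:V\to\mathbb R^p$ with the following properties.*

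*(a) The vector $Y=\pi(\Phi(\cdot,\xi)-\bar\Phi)$ is diffuse.*

*(b) If $u_1,\dots,u_p\in V$ satisfy $\pi(u_i)=e_i$, there are $r,C>0$ such that, for all $v\in V$ and $x\in B(x_0,r)$, some $a\in\mathbb R^p$ satisfies*

$$
j^2v(x)=\sum_ia_i\,j^2u_i(x),\qquad|a-\pi(v)|\le C|x-x_0|\,\|v\|.
$$

When $p=0$, we read $Y=0$ and $\Lambda_Y^*=0$, and Lemma 2.2 holds trivially.

*Proof.* Let $\mathcal O$ be the Noetherian local ring of real analytic germs at $x_0$, with maximal ideal $\mathfrak m$. Let $\mathcal M\subset\mathcal O^{d_2}$ be the submodule generated by the germs of $j^2v$ for $v\in V$. It is finitely generated, so $\mathcal M/\mathfrak m\mathcal M$ can be identified with some $\mathbb R^p$. Let $\pi(v)$ be the class of $j^2v$. This map is onto, because modulo $\mathfrak m\mathcal M$ an analytic coefficient can be replaced by its value at $x_0$.

The Artin–Rees lemma [2, Corollary 10.10] gives an $\ell$ with $\mathcal M\cap\mathfrak m^\ell\mathcal O^{d_2}\subset\mathfrak m\mathcal M$. Hence $\pi(v)$ is a linear function of finitely many Taylor coefficients of $v$ at $x_0$. So $\pi$ is continuous and $Y$ is analytic in $\xi$.

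If $t\cdot Y$ is constant with positive probability, then it is constant on $\Xi$, since $P$ has a density and $\Xi$ is connected. It follows that $t\cdot\pi$ vanishes on $V$, so $t=0$. This proves (a).

For (b), Nakayama's lemma [2, Proposition 2.8] shows that the germs $j^2u_i$ generate $\mathcal M$. Thus each $v\in\ker\pi$ satisfies $j^2v=\sum_ia_i\,j^2u_i$ near $x_0$ for some $a_i\in\mathfrak m$.

For integers $l>1/r_0$, let $V_l$ be the set of $v\in\ker\pi$ such that every $x\in B(x_0,1/l)$ admits an $a\in\mathbb R^p$ with

$$
j^2v(x)=\sum_ia_i\,j^2u_i(x),\qquad |a|\le l|x-x_0|.
$$

These sets are closed, convex and symmetric, and they cover the Banach space $\ker\pi$. By Baire's theorem, one of them contains a ball about zero. Scaling proves (b) on $\ker\pi$. For general $v$, apply this case to $v-\sum_i\pi_i(v)u_i$. ∎

By Lemma 2.2(b) with $Q=P$, we may take $u_i=\mathbb E[h_i\Phi(\cdot,\xi)]$ with $h_i$ bounded and centered. Cover $\mathcal X$ by finitely many of the resulting balls, and collect the corresponding functions as $h_1,\dots,h_{\bar p}$. Adding a zero function if necessary, assume $\bar p\ge1$. For $y\in\mathbb R^{\bar p}$ put

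$$
v_y=\sum_i y_i\,\mathbb E[h_i\Phi(\cdot,\xi)]\in V.
$$

Then there is $C_0>0$ such that

$$
\text{for all } v\in V,\ x\in\mathcal X\text{ there is }y\text{ with } j^2v_y(x)=j^2v(x)\text{ and } |y|\le C_0\|v\|. \tag{4.3}
$$

We fix this family and define

$$
\rho(A)=\inf\big\{|y|:\ y\in\operatorname{int}\{y'\in\mathbb R^{\bar p}:S(\bar\Phi+v_{y'})\cap A\ne\emptyset\}\big\}. \tag{4.4}
$$

### 4.2. Persistence of the sampled stationary points

Transversality is used in [8, 16] to prove generic regularity of deterministic programs with complementarity constraints. Here the noise may be too degenerate to produce MPEC-LICQ. We therefore use transversality only within the set of jets that the noise can reach. The dimension count in part (c) below follows an idea of Sontag [17]. Put $N_0=(n+1)d$.

**Lemma 4.2.** *Let $A\subset\mathcal X$ be definable. For each $\varphi\in\mathcal A$ one can designate certain points of $S(\varphi)\cap A$ as* transversal for $\varphi$*, so that the designation depends only on $(x,j^2\varphi(x))$ and the following hold.*

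*(a) If $\varphi$ has a transversal point, then $\varphi\in\mathcal E(A)$.*

*(b) For Lebesgue almost every $y$, all points of $S(\bar\Phi+v_y)\cap A$ are transversal for $\bar\Phi+v_y$.*

*(c) For $N\ge N_0$, with probability one all points of $S_N\cap A$ are transversal for $\hat\Phi_N$.*

*Proof.* Let $L_x=\{j^1v(x):v\in V\}$. By (4.3), $L_x$ is the range of the matrix $y\mapsto j^1v_y(x)$, which is analytic in $x$. Partition $A$ into finitely many definable analytic submanifolds $A_\alpha$ on each of which $\dim L_x$ is constant. Then

$$
\mathcal B_\alpha=\{(x,z):x\in A_\alpha,\ z\in j^1\bar\Phi(x)+L_x\}
$$

is a definable analytic submanifold, being an affine bundle over $A_\alpha$. Partition $\mathcal B_\alpha\cap(A_\alpha\times K)$ into finitely many analytic submanifolds $\Sigma$.

Each $\varphi\in\mathcal A$ defines a map $\sigma_\varphi:A_\alpha\to\mathcal B_\alpha$ by $\sigma_\varphi(x)=(x,j^1\varphi(x))$. A point $x\in A_\alpha$ belongs to $S(\varphi)$ exactly when $\sigma_\varphi(x)$ lies in one of the $\Sigma$. Call $x$ transversal if, at $x$, the map $\sigma_\varphi$ is transversal to this $\Sigma$ within $\mathcal B_\alpha$. This depends only on $x$ and $j^2\varphi(x)$.

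(a) Near $\sigma_\varphi(x)$, write $\Sigma$ as the zero set of a submersion $g$ on $\mathcal B_\alpha$. Then $g\circ\sigma_\varphi$ is a submersion at $x$. By the implicit function theorem, $g\circ\sigma_\psi$ has a zero near $x$ for all $\psi\in\mathcal A$ close to $\varphi$.

(b) We use the parametric transversality theorem [7, Chapter 2]. It states that if a smooth map of $(x,w)$ is a submersion on an open set, then for almost every $w$ the map of $x$ is transversal to a given submanifold at all points of that set. The map $(x,y)\mapsto\sigma_{\bar\Phi+v_y}(x)$ is a submersion into $\mathcal B_\alpha$. Since there are finitely many $\Sigma$, (b) follows.

(c) The range of $\partial_\xi j^1\Phi(x,\xi)$ lies in $L_x$. As $\xi$ varies, these ranges span $L_x$. Indeed, a functional annihilating all of them is constant on $j^1\Phi(x,\Xi)$ by connectedness, and so it annihilates $L_x$.

Let $Z_x\subset\Xi^d$ be the set of $d$-tuples whose ranges fail to span $L_x$. Since $\dim L_x\le d$, some tuple lies outside $Z_x$. Thus $Z_x$ is empty or is contained in the zero set of a nonzero analytic minor.

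Split $(\xi^1,\dots,\xi^{N_0})$ into $n+1$ blocks of length $d$, and restrict it to a compact box in $\Xi^{N_0}$. Consider the set of $(x,\xi^1,\dots,\xi^{N_0})$ such that $x\in\mathcal X$ and every block belongs to $Z_x$. It is definable, and its dimension is at most

$$
n+(n+1)(kd-1)=kN_0-1.
$$

Its projection to the sample space is therefore Lebesgue null. Countably many boxes cover $\Xi^{N_0}$.

Consequently, for almost every sample of size $N\ge N_0$, the ranges at $\xi^1,\dots,\xi^N$ span $L_x$ for all $x\in\mathcal X$ simultaneously. At such a sample, the map

$$
(x,\xi^1,\dots,\xi^N)\mapsto\sigma_{\hat\Phi_N}(x)\in\mathcal B_\alpha
$$

is a submersion for every $x\in A_\alpha$. Apply parametric transversality on the open set where this map is a submersion. Since $P^N$ has a density, (c) follows. ∎

### 4.3. Main results

**Theorem 4.1.** *Let Assumption 4.1 hold. There are constants $c,C>0$ such that the following hold for every definable $A\subset\mathcal X$.*

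*(a) The exponent is given by (4.2):*

$$
\lim_{N\to\infty}N^{-1}\log\mathsf p_N(A)=-\beta(A).
$$

*(b) For all $N\ge N_0$,*

$$
\mathsf p_N(A)\le2\exp\big(-cN\min\{\rho(A),\rho(A)^2\}\big).
$$

*Conversely, $\beta(A)\le C\rho(A)^2$ whenever $\rho(A)\le c$. In particular, $\beta(A)>0$ if and only if $\rho(A)>0$.*

*Proof.* (a) Suppose that $Q\in\mathcal Q$ and $\Phi_Q\in\mathcal E(A)$. Under $Q$, the law of large numbers in $E$ gives $\hat\Phi_N\to\Phi_Q$. Lemma 2.1 then yields $\liminf_N N^{-1}\log\mathsf p_N(A)\ge-\beta(A)$.

For the upper bound, we may assume $\beta(A)>0$. Fix $0<b<\beta(A)$. By (2.2), choose $M$ such that $\mathrm{Prob}\{\|\hat\Phi_N-\bar\Phi\|>M\}\le e^{-bN}$ for all $N$. Fix $x_0\in\mathcal X$, and take $\pi$ and $Y$ from Lemma 4.1. For $r>0$ let

$$
C_r=\operatorname{cl}\{\pi(v):v\in V,\ \|v\|\le M,\ \bar\Phi+v\text{ has a transversal point in }A\cap B(x_0,r)\}.
$$

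These sets are compact and shrink as $r\downarrow0$. We claim that

$$
C_r\cap\{\Lambda_Y^*\le b\}=\emptyset\quad\text{for some }r>0. \tag{4.5}
$$

Suppose not. By compactness, some $y$ with $\Lambda_Y^*(y)\le b$ belongs to every $C_r$. Hence there are $w_l\in V$ and $x_l\to x_0$ such that $\|w_l\|\le M$, $\pi(w_l)\to y$, and $x_l$ is transversal for $\bar\Phi+w_l$.

Lemma 2.2(a) gives $Q\in\mathcal Q$ with $\pi(\Phi_Q-\bar\Phi)=y$ and $H(Q|P)<\beta(A)$. Let $h_i'$ be the functions supplied by Lemma 2.2(b) for this $Q$, and put $u_i=\mathbb E_Q[h'_i\Phi(\cdot,\xi)]$. Then $u_i\in V$ and $\pi(u_i)=e_i$.

The elements $\bar\Phi+w_l-\Phi_Q$ of $V$ are bounded, and their images under $\pi$ tend to zero. Lemma 4.1(b) therefore gives vectors $a^l\to0$ such that, for large $l$,

$$
j^2(\bar\Phi+w_l)(x_l)=j^2\Big(\Phi_Q+\sum_ia_i^lu_i\Big)(x_l)=j^2\Phi_{Q_l}(x_l),
$$

where $Q_l=(1+\sum_ia_i^lh'_i)Q\in\mathcal Q$. Thus $x_l$ is also transversal for $\Phi_{Q_l}$, and Lemma 4.2(a) gives $\Phi_{Q_l}\in\mathcal E(A)$. It follows that

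$$
\beta(A)\le H(Q_l|P)\to H(Q|P)<\beta(A).
$$

This contradiction proves (4.5).

Now $\pi(\hat\Phi_N-\bar\Phi)=\bar Y_N$. By Lemma 4.2(c), for $N\ge N_0$,

$$
\mathsf p_N(A\cap B(x_0,r))\le\mathrm{Prob}\{\bar Y_N\in C_r\}+e^{-bN}.
$$

The vector $Y$ has an exponential moment because $\pi$ is continuous. By (2.1) and (4.5), the right side is at most $e^{-bN+o(N)}$. Cover $\mathcal X$ by finitely many such balls and let $b\uparrow\beta(A)$. This proves (a).

(b) Let $N\ge N_0$. With probability one, any $x\in S_N\cap A$ is transversal for $\hat\Phi_N$. By (4.3), it is then transversal for some $\bar\Phi+v_y$ with $|y|\le C_0\|\hat\Phi_N-\bar\Phi\|$. Lemma 4.2(a) shows that $y$ belongs to the interior in (4.4). Hence, up to a null set,

$$
S_N\cap A\ne\emptyset\quad\Longrightarrow\quad\rho(A)\le C_0\|\hat\Phi_N-\bar\Phi\|.
$$

The probability bound follows from (4.1).

For the converse, let $\rho(A)$ be finite. By (4.4) and Lemma 4.2(a),(b), there are vectors $y$ with $|y|$ arbitrarily close to $\rho(A)$ and $\bar\Phi+v_y\in\mathcal E(A)$. If $|y|$ is below a constant depending only on the $h_i$, then $Q=(1+\sum_iy_ih_i)P$ belongs to $\mathcal Q$, and $\Phi_Q=\bar\Phi+v_y$. Since $q\log q\le q(q-1)$,

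$$
\beta(A)\le H(Q|P)\le\mathbb E\Big(\sum_iy_ih_i\Big)^2\le C|y|^2 .
$$

Let $|y|\to\rho(A)$. The final equivalence follows from these two bounds and (a). ∎

We can now identify the limit set. Define

$$
S^\circ=\{x\in\mathcal X:\rho(\mathcal X\cap B(x,r))=0\text{ for all }r>0\}.
$$

Equivalently, $x\in S^\circ$ if, for every $r>0$, the vectors $y$ with $|y|<r$ and $S(\bar\Phi+v_y)\cap B(x,r)\ne\emptyset$ form a set of positive Lebesgue measure. The set $S^\circ$ is closed and definable. It is contained in $S_{FJ}$, because $K_{FJ}$ is closed and contains $K$.

**Theorem 4.2.** *Let Assumption 4.1 hold, and let $T\subset\mathcal X$ be closed and definable, for example $T=\operatorname{cl}S$ or $T=S^\circ$. Put $\beta(\varepsilon)=\beta(\mathcal X_\varepsilon(T))$. Then $S_N$ converges exponentially to $T$ if and only if $S^\circ\subset T$. More precisely, exactly one of the following occurs.*

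*(i) $S^\circ\not\subset T$, and $\beta(\varepsilon)=0$ for all small $\varepsilon>0$.*

*(ii) $S^\circ\subset T$, and there are a rational $\theta>0$ and constants $c_1,c_2>0$ such that, for all small $\varepsilon>0$ and all $N\ge N_0$,*

$$
\mathsf p_N(\mathcal X_\varepsilon(T))\le2e^{-c_1N\varepsilon^\theta},\qquad c_1\varepsilon^\theta\le\beta(\varepsilon)\le c_2\varepsilon^\theta .
$$

*(iii) $S^\circ\subset T$, and there is $c_1>0$ such that $\mathrm{Prob}\{S_N\not\subset T\}\le2e^{-c_1N}$ for all $N\ge N_0$.*

*Proof.* The function $\rho(\varepsilon)=\rho(\mathcal X_\varepsilon(T))$ is nondecreasing and definable, with values in $[0,\infty]$.

If $x\in S^\circ\setminus T$, then for small $\varepsilon$ the set $\mathcal X_\varepsilon(T)$ contains a relative neighborhood of $x$. Hence $\rho(\varepsilon)=0$, and Theorem 4.1(b) gives (i).

Suppose that $S^\circ\subset T$. The compact set $\mathcal X_\varepsilon(T)$ is covered by finitely many balls $B$ with $\rho(\mathcal X\cap B)>0$. Theorem 4.1 and a union bound give $\beta(\varepsilon)>0$. Therefore $\rho(\varepsilon)>0$ for every $\varepsilon>0$.

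If $\rho(\varepsilon)\to0$ as $\varepsilon\downarrow0$, then $\rho(\varepsilon)\sim a\varepsilon^{\theta/2}$ for some $a>0$ and rational $\theta>0$. Theorem 4.1 gives (ii).

Otherwise $\inf_\varepsilon\rho(\varepsilon)>0$, and the bound in Theorem 4.1(b) is uniform in $\varepsilon$. Letting $\varepsilon\downarrow0$ gives (iii). In this case $\beta(\varepsilon)\ge c_1$ for all $\varepsilon$, so (ii) cannot hold. ∎

The argument for (i) applies, through a small ball, to any closed set that omits a point of $S^\circ$. Hence $S^\circ$ is the smallest closed set to which $S_N$ converges exponentially. In particular, it does not depend on the choice of the family $v_y$.

Note that the proofs of Theorems 4.1 and 4.2 use no property of $K$ except that it is semialgebraic. Both theorems therefore hold for C-, M- and strongly stationary points as well, with $S$, $\beta$, $\rho$ and $S^\circ$ defined accordingly.

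Note also that the theorems locate the SAA stationary points without asserting that any exist. If $\bar\Phi\in\mathcal E(A)$, then (4.1) shows that $S_N$ meets $A$ with probability at least $1-2e^{-cN}$ for some $c>0$. This applies to every neighborhood of a point $x^*\in S\cap\operatorname{int}\mathcal X$ at which $W$ is nonsingular, by the implicit function argument in Theorem 3.1(b). LSC is not needed.

## 5. Examples

In Examples 5.1 and 5.2 we take $\mathcal X=[-2,2]^2$ and $T=S$, and write $a,b$ for the sample means of $\xi_1,\xi_2$. Assumption 4.1 holds in both.

**Example 5.1.** Let $\xi_1,\xi_2$ be independent standard normal variables, let $\tau\in\{0,1\}$, and put

$$
f=x_1^2+x_2^2,\qquad F=x_1^3-\xi_1-\tau\xi_2x_2,\qquad G=x_2+1.
$$

The true problem does not depend on $\tau$. It has $S=\{(0,0),(0,-1)\}$ and $S_{FJ}=\{0\}\times[-1,2]$.

Let $\tau=0$. For $0<|a|\le8$, the set $S_N$ consists of $(a^{1/3},0)$ and $(a^{1/3},-1)$, together with $(0,-1)$ when $a<0$. For $|a|>8$ it is contained in $S$. Thus $\beta(\varepsilon)=\varepsilon^6/2$ for $\varepsilon<2$. Convergence is exponential, although MPEC-LICQ fails on a segment of nonstationary points and the multiplier $2/(3a^{1/3})$ diverges.

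Let $\tau=1$. The point $(0,-a/b)$ belongs to $S_N$ whenever $-a/b\in[1,2]$. Since $-a/b$ has the standard Cauchy law for every $N$, this event has a fixed positive probability, and convergence fails.

Hence no condition on the true problem alone can characterize exponential convergence.

**Example 5.2.** The constraints of [13, Example 5.2] are

$$
F=(x_1-x_2-\xi_1+\xi_2,\ x_2-1+\xi_1-\xi_2),\qquad G=(x_1-1-\xi_1,\ x_2-\xi_2),
$$

where $\xi_1,\xi_2$ are i.i.d. centered truncated normal variables on $[-\frac12,\frac12]$. Three constraints are active at the solution $(1,1)$. So LSC and MPEC-LICQ both fail, and [13, Theorem 3.1] does not apply.

The SAA problem has the single feasible point $(1+a^+,\,1-a+b)$, where $a^+=\max(a,0)$. Its active gradients span $\mathbb R^2$, so it is weakly stationary. Cramér's theorem gives

$$
\beta(\varepsilon)=\inf\{\Lambda^*_{\xi_1}(a)+\Lambda^*_{\xi_1}(b):(a^+)^2+(b-a)^2\ge\varepsilon^2\}\sim\frac{\varepsilon^2}{(3+\sqrt5)\operatorname{Var}\xi_1}\qquad(\varepsilon\downarrow0).
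$$

This is case (ii) of Theorem 4.2 with $\theta=2$.

**Example 5.3.** Theorem 4.1(a) fails if one drops the interior in (4.2), the density, or analyticity.

Take $f=x_1+\xi x_2$, $F=x_1$ and $G=x_2$ on $[-2,2]^2$, with $A=\{0\}\times[1,2]$. Then $S_N$ meets $A$ exactly when the sample mean of $\xi$ is zero.

If $\xi\sim N(1,1)$, this event has probability zero, in agreement with $\beta(A)=\infty$. Omitting the interior in (4.2) would give the incorrect exponent $1/2$.

If $\xi=\pm1$ with equal probabilities, then $\mathsf p_N(A)$ is zero for odd $N$ and of order $N^{-1/2}$ for even $N$. The limit does not exist.

Finally, let $\mathcal X=A=[-1,1]$, $\xi\sim N(0,1)$, $f=0$, $F=(h(x),x-\xi)$ and $G=(1,1)$. Here $h$ is a $C^\infty$ function whose zero set is a Cantor set of positive measure in $\mathcal X$. Then $S_N\neq\emptyset$ exactly when the sample mean lies in this Cantor set, so $\mathsf p_N(A)\ge ce^{-N/2}$ for some $c>0$. However, $\mathcal A$ is a line and $\mathcal E(A)$ is empty, so (4.2) would give $\beta(A)=\infty$.
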